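# A Short Proof of the Output-Feedback Synthesis Conditions for Dissipativity and $H_2$ Performance from Noisy Input-Output Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kristović, Jokić and Lazar determined when one full-order output-feedback controller and one positive definite quadratic storage function give strict dissipativity for all autoregressive plants that explain a noisy input-output record. Their criterion is a linear matrix inequality with one scalar parameter. The setting is a bounded noise set given by a quadratic matrix inequality, consistent data satisfying a rank condition, and a quadratic supply rate that is concave in the performance output. We give a short, self-contained proof of this theorem, its controller formulas and its $H_2$ counterpart. The matrix S-lemma is not used. The worst plant is found by the Cauchy–Schwarz inequality, the scalar parameter by a one-paragraph connectedness argument, and the synthesis inequality by a single change of coordinates.

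## I. INTRODUCTION

This paper contains a short proof of the synthesis theorems of Kristović, Jokić and Lazar [1]. They concern a discrete-time plant with the autoregressive (AR) description

$$
y(t)+\sum_{i=1}^{l}A_iy(t-i)=\sum_{i=0}^{l}\big(B_{ui}u(t-i)+B_{wi}w(t-i)\big)+B_{d0}d(t), \tag{1}
$$

with output $y$, control input $u$, performance input $w$ and noise $d$. Among the coefficients only $B_{d0}$ is known. A record of $(y,u,w)$ and a bound on $d$ confine the others to a set $\Sigma$. One seeks a dynamic controller that gives a performance channel $w\to z$ either (*a*) strict dissipativity or (*b*) a prescribed $H_2$ level, with one quadratic certificate for all of $\Sigma$.

Under the rank, consistency and noise assumptions recalled in Section III, and for supply rates concave in $z$, the main theorem [1, Thm. IV.1] says that (*a*) has a full-order solution exactly when a certain matrix $\Pi$ can be made positive definite. Goal (*b*) is treated in [1, Thm. IV.2].

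Conditions of this kind are usually derived from the matrix S-lemma [2], [3]. The only proof of the present theorems known to us is the one in [1], which extends the input-state argument of [4] and cites [3, Thm. 4.10] for the key equivalence. Much of its length goes into fitting the problem to that lemma. The unknown coefficients are moved into $p=\dim y$ rows, the other rows are eliminated, the lemma is applied, and the result is recentred and transformed back.

A second line of work uses Petersen's lemma [5], [6], which reduces robust design under norm-bounded uncertainty to a scaled nominal problem, see, e.g., [7]. The closest work to ours is that of Bisoffi, De Persis and Tesi [8] on data-driven state-feedback stabilization. They write the consistent plants as a matrix ellipsoid, parametrize it by contractions and apply Petersen's lemma. We take from them the idea of working at the centre of the ellipsoid from the start.

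Our contribution is a proof that follows one scalar quadratic form from the dissipation inequality to $\Pi$. It rests on three facts.

1. The form is affine in the unknown coefficients, so its minimum over $\Sigma$ is explicit: the nominal value minus twice a product of two seminorms (Lemma III.3).
2. The bound $2ab\le\alpha a^2+\alpha^{-1}b^2$ can be applied to this product, with one $\alpha$ for all vectors, without losing positivity (Lemma II.1).
3. In the linearizing coordinates of [9], [10], the resulting form is a Schur complement of $\Pi$.

The ingredients are classical. Fact 2 is Petersen's lemma in scalar form, and another self-contained proof starting from that form is in [11, Lemma B.10]. Our proof of it adapts the eigenspace argument of Yuan [12], see also [13]. All three facts are proved here in full, using only elementary linear algebra, compactness and connectedness.

*Notation.* We write $|x|$ for the Euclidean norm, $\|M\|$ for the spectral norm, and $|x|_M:=(x^\top Mx)^{1/2}$ for $M\succeq0$. The symbol $\operatorname{col}$ stacks blocks vertically, $\operatorname{He}\{M\}:=M+M^\top$, and $\star$ marks blocks determined by symmetry. Blocks of size zero are omitted. The Schur complement rule states that, for $M_{22}\succ0$, a symmetric block matrix $(M_{ij})_{i,j=1,2}$ is positive definite exactly when $M_{11}-M_{12}M_{22}^{-1}M_{21}$ is.

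## II. PRELIMINARIES

### A. Dissipativity

Take a system with state $\xi$ and next state $\xi_+$,

$$
\xi_+=\tilde A\xi+\tilde Bw,\qquad z=\tilde C\xi+\tilde Dw, \tag{2}
$$

and a supply rate $s(w,z):=-w^\top Qw-2w^\top Sz-z^\top Rz$ with $Q=Q^\top$ and $R\succeq0$. A symmetric matrix $P$ certifies stability and strict dissipativity if

$$
P\succ0,\qquad \xi^\top P\xi+s(w,z)-\xi_+^\top P\xi_+>0\quad\text{for all }(\xi,w)\ne0. \tag{3}
$$

This is [1, (28)] written as a quadratic form.

### B. $H_2$ performance

As in [1], the $H_2$ level $\mu$ is certified by symmetric matrices $\Gamma$ and $Z$ with

$$
\operatorname{tr}Z<\mu^2,\quad
\begin{pmatrix}I&\tilde B^\top\\ \tilde B&\Gamma-\tilde A\Gamma\tilde A^\top\end{pmatrix}\succ0,\quad
\begin{pmatrix}Z-\tilde D\tilde D^\top&\tilde C\Gamma\\ \Gamma\tilde C^\top&\Gamma\end{pmatrix}\succ0. \tag{4}
$$

### C. A uniform arithmetic-geometric mean inequality

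**Lemma II.1.** *Let $M,M_1,M_2$ be real symmetric matrices of one size, with $M_1,M_2\succeq0$. The following are equivalent:*

*a) $x^\top Mx>2|x|_{M_1}|x|_{M_2}$ for all $x\neq0$.*

*b) $M(\alpha):=M-\alpha M_1-\alpha^{-1}M_2\succ0$ for some $\alpha>0$.*

*Proof.* With $h_\alpha(x):=\alpha^{1/2}|x|_{M_1}-\alpha^{-1/2}|x|_{M_2}$ we have

$$
x^\top Mx-2|x|_{M_1}|x|_{M_2}=x^\top M(\alpha)x+h_\alpha(x)^2, \tag{5}
$$

so *b)* implies *a)*.

Suppose that *a)* holds and *b)* fails. On the unit sphere, the left side of (5) is at least $c^2$ for some $c>0$. Let $\mathcal S_\alpha$ be the set of unit eigenvectors of $M(\alpha)$ for its least eigenvalue. This eigenvalue is nonpositive, so (5) gives $|h_\alpha|\ge c$ on $\mathcal S_\alpha$. The set $\mathcal S_\alpha$ is a connected sphere or a pair $\pm x$, and $h_\alpha$ is continuous and even. Hence either $h_\alpha\ge c$ on all of $\mathcal S_\alpha$ or $h_\alpha\le-c$ on all of it. This splits $(0,\infty)$ into disjoint sets $\mathcal I_+$ and $\mathcal I_-$. Both are closed in $(0,\infty)$: if $\alpha_j\to\alpha>0$ and $x_j\in\mathcal S_{\alpha_j}$, then a subsequence of $x_j$ converges to a point of $\mathcal S_\alpha$, and the bound on $h$ passes to the limit. On unit vectors,

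$$
-(\|M_2\|/\alpha)^{1/2}\le h_\alpha\le(\alpha\|M_1\|)^{1/2},
$$

so small $\alpha$ lie in $\mathcal I_-$ and large $\alpha$ lie in $\mathcal I_+$. This contradicts the connectedness of $(0,\infty)$. ∎

## III. PROBLEM DEFINITION

### A. The plant and its realization

In (1), let $y,u,w$ have dimensions $p,m,m_w$. Let $\chi(t)$ stack $y(t-1),\dots,y(t-l)$, followed by the same delays of $u$ and then of $w$. The plant becomes

$$
\begin{aligned}
y(t)&=\bar A\chi(t)+B_{u0}u(t)+B_{w0}w(t)+B_{d0}d(t),\\
\chi(t+1)&=\operatorname{col}\big(y(t),\ J_A\chi(t)+J_Bu(t)+J_{B_1}w(t)\big).
\end{aligned}
$$

Here $\bar A,B_{u0},B_{w0}$ are unknown, and $J_A,J_B,J_{B_1}$ are the known zero-one matrices that update the stored samples. The performance output is $z=\hat C_1\chi+Eu+D_1w$ and the controller reads $y_c=\hat C\chi$, with known $\hat C_1,E,D_1,\hat C$.

### B. The data and the assumptions

Let the columns of $Y,X,U,W,W_d$ be the samples of $y,\chi,u,w,d$ at $t=0,\dots,N-1$. Only $W_d$ is not recorded. A compact singular value decomposition gives $X=X_sX_d$, where $X_s$ has $\tilde n:=\operatorname{rank}X$ orthonormal columns. Let $X_{s1}$ consist of the first $p$ rows of $X_s$. With

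$$
\bar A_s:=\bar AX_s,\qquad \theta:=\begin{pmatrix}\bar A_s&B_{u0}&B_{w0}\end{pmatrix},\qquad \mathcal D:=\operatorname{col}(X_d,U,W),
$$

the record satisfies

$$
Y=\theta\mathcal D+B_{d0}W_d. \tag{6}
$$

The noise bound is given by a known symmetric matrix $\Phi$, with lower right $N\times N$ block $\Phi_{22}$:

$$
\begin{pmatrix}I&W_d\end{pmatrix}\Phi\begin{pmatrix}I&W_d\end{pmatrix}^\top\succeq0. \tag{7}
$$

Let $\Sigma$ be the set of all $\theta\in\mathbb R^{p\times(\tilde n+m+m_w)}$ for which some $W_d$ satisfies (6) and (7).

**Assumption III.1.** $B_{d0}$ has full column rank, $\Phi_{22}\prec0$, $\mathcal D$ has full row rank, and $\Sigma\ne\emptyset$.

**Remark III.2.** All of this is assumed in [1], along with two further conditions. The first is that $\chi(t)$ stays in $\operatorname{im}X$. It makes the reduced model (11) below a description of the plant (1), and we need it only for that interpretation. The second is that the first $p$ rows of $X$ are independent. We need it only in the Appendix, to read the notation of [1].

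### C. The worst plant consistent with the data

Partition

$$
H:=\begin{pmatrix}B_{d0}&Y\\0&-\mathcal D\end{pmatrix}\Phi\begin{pmatrix}B_{d0}&Y\\0&-\mathcal D\end{pmatrix}^\top=:\begin{pmatrix}H_{11}&H_0\\H_0^\top&-\Omega\end{pmatrix}, \tag{8}
$$

so that $\Omega=-\mathcal D\Phi_{22}\mathcal D^\top\succ0$. Put $\check\theta:=H_0\Omega^{-1}$ and $\Psi:=H_{11}+\check\theta\Omega\check\theta^\top$.

**Lemma III.3.** *Under Assumption III.1, $\Psi\succeq0$, and for all vectors $g$ and $f$ of matching sizes*

$$
\min_{\theta\in\Sigma}\ g^\top(\theta-\check\theta)f=-|g|_\Psi\,|f|_{\Omega^{-1}}. \tag{9}
$$

*Proof.* Write $\delta:=\theta-\check\theta$ and $\mathcal E:=Y-\theta\mathcal D$. Multiplying (8) by $(I\ \ \theta)$ and its transpose gives

$$
\begin{pmatrix}B_{d0}&\mathcal E\end{pmatrix}\Phi\begin{pmatrix}B_{d0}&\mathcal E\end{pmatrix}^\top=\Psi-\delta\Omega\delta^\top. \tag{10}
$$

Suppose this matrix is positive semidefinite. Then $B_{d0}^\top e=0$ implies $e^\top\mathcal E\Phi_{22}\mathcal E^\top e\ge0$, hence $\mathcal E^\top e=0$. So $\mathcal E=B_{d0}W_d$ for some $W_d$. Moreover, whenever $\mathcal E=B_{d0}W_d$, the left side of (10) is positive semidefinite exactly when (7) holds, because $B_{d0}^\top$ is onto. Therefore

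$$
\Sigma=\{\check\theta+\delta:\ \delta\Omega\delta^\top\preceq\Psi\},
$$

and $\Psi\succeq0$ because $\Sigma\neq\emptyset$.

On $\Sigma$, the Cauchy–Schwarz inequality gives $|g^\top\delta f|\le|\delta^\top g|_\Omega|f|_{\Omega^{-1}}\le|g|_\Psi|f|_{\Omega^{-1}}$. If the last product is zero, $\delta=0$ attains (9). Otherwise (9) is attained by

$$
\delta=-\frac{\Psi gf^\top\Omega^{-1}}{|g|_\Psi|f|_{\Omega^{-1}}},
\qquad\text{for which}\qquad
\delta\Omega\delta^\top=\frac{\Psi gg^\top\Psi}{|g|_\Psi^2}\preceq\Psi,
$$

again by Cauchy–Schwarz. ∎

### D. The closed-loop system

In the coordinates $\chi=X_s\chi_s$, the model associated with $\theta$ is

$$
\chi_s(t+1)=A\chi_s+Bu+B_1w,\qquad
\begin{pmatrix}A&B&B_1\end{pmatrix}:=X_s^\top\begin{pmatrix}\bar A_s&B_{u0}&B_{w0}\\J_AX_s&J_B&J_{B_1}\end{pmatrix}. \tag{11}
$$

Its outputs are $z=C_1\chi_s+Eu+D_1w$ and $y_c=C\chi_s$, where $C_1:=\hat C_1X_s$ and $C:=\hat CX_s$. Note that $(A\ \ B\ \ B_1)$ is $X_{s1}^\top\theta$ plus a known matrix. Its value at $\check\theta$ is denoted by $(\check A\ \ \check B\ \ \check B_1)$.

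A full-order controller

$$
x_c(t+1)=A_cx_c+B_cy_c,\qquad u=C_cx_c+D_cy_c,\qquad x_c\in\mathbb R^{\tilde n}, \tag{12}
$$

produces a closed loop (2) with $\xi=\operatorname{col}(\chi_s,x_c)$ and

$$
\begin{pmatrix}\tilde A&\tilde B\\ \tilde C&\tilde D\end{pmatrix}=
\left(\begin{array}{cc|c}A+BD_cC&BC_c&B_1\\B_cC&A_c&0\\ \hline C_1+ED_cC&EC_c&D_1\end{array}\right). \tag{13}
$$

### E. The control problem

**Problem III.4.** Find a controller (12) and a certificate, both independent of $\theta$, such that for every $\theta\in\Sigma$ the closed loop (13) satisfies *a)* the inequalities (3), or *b)* the inequalities (4).

## IV. CONTROLLER SYNTHESIS

Fix any factorizations $R=T\tilde RT^\top$ and $\Psi=\Xi\Lambda\Xi^\top$ with $\tilde R,\Lambda\succ0$. The *synthesis variables* are a real scalar $\alpha$, symmetric matrices $\bar X,\bar Y\in\mathbb R^{\tilde n\times\tilde n}$, and matrices $\tilde A_c,\tilde B_c,\tilde C_c,D_c$ of the sizes in (12). Define

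$$
\mathbf P:=\begin{pmatrix}\bar X&I\\I&\bar Y\end{pmatrix},\qquad
\mathbf A:=\begin{pmatrix}\bar X\check A+\tilde B_cC&\tilde A_c&\bar X\check B_1\\ \check A+\check BD_cC&\check A\bar Y+\check B\tilde C_c&\check B_1\end{pmatrix},
$$

$$
\mathbf C:=\begin{pmatrix}C_1+ED_cC&C_1\bar Y+E\tilde C_c\end{pmatrix},\qquad
\mathbf G:=X_{s1}\begin{pmatrix}\bar X&I\end{pmatrix},
$$

$$
\mathbf F:=\begin{pmatrix}I&\bar Y&0\\D_cC&\tilde C_c&0\\0&0&I_{m_w}\end{pmatrix},\qquad
\mathbf M:=\begin{pmatrix}\mathbf P&\star\\-S\mathbf C&-Q-\operatorname{He}\{SD_1\}\end{pmatrix},
$$

and

$$
\Pi:=\left(\begin{array}{cc|ccc}
\mathbf M&\star&\star&\star&\star\\
\mathbf A&\mathbf P&\star&\star&\star\\ \hline
T^\top(\mathbf C\ \ D_1)&0&\tilde R^{-1}&0&0\\
\mathbf F&0&0&\alpha\Omega&0\\
0&\alpha\Xi^\top\mathbf G&0&0&\alpha\Lambda^{-1}
\end{array}\right),\quad
\Delta:=\begin{pmatrix}I&D_1^\top&0\\ \star&Z&\mathbf C\\ \star&\star&\mathbf P\end{pmatrix}. \tag{CS}
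$$

These are the matrices of [1], with the blocks of $\Pi$ reordered (Appendix A).

**Theorem IV.1** ([1, Thm. IV.1]). *Let Assumption III.1 hold and let $R\succeq0$. The following are equivalent:*

*i) There are a controller (12) and a symmetric matrix $P$ such that (3) holds for every $\theta\in\Sigma$.*

*ii) $\Pi\succ0$ for some synthesis variables.*

*Given a solution of ii), choose either of $\bar U,V\in\mathbb R^{\tilde n\times\tilde n}$ to be any invertible matrix, and determine the other from $\bar UV^\top=I-\bar X\bar Y$. Then both are invertible, and i) holds for the controller given by $D_c$ and*

$$
\begin{gathered}
B_c=\bar U^{-1}(\tilde B_c-\bar X\check BD_c),\qquad C_c=(\tilde C_c-D_cC\bar Y)V^{-\top},\\
A_c=\bar U^{-1}\big(\tilde A_c-\bar X(\check A\bar Y+\check B\tilde C_c)-\bar UB_cC\bar Y\big)V^{-\top}.
\end{gathered} \tag{14}
$$

The factor $\bar Y$ after $\check A$ is missing in [1, (30)]. This is a misprint, since the factor appears in the proof there and in [1, Thm. IV.2].

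*Proof.* Step 1 removes $\theta$ from *i)*, and Step 2 identifies the result with $\Pi\succ0$. Steps 3 and 4 deduce the two implications.

*Step 1.* Fix a controller and a symmetric $P$. For $x=\operatorname{col}(\xi,w,\eta)$ with $\eta\in\mathbb R^{2\tilde n}$, and with $\xi_+,z$ as in (2), put

$$
\begin{aligned}
q_\theta(x)&:=\xi^\top P\xi+s(w,z)+2\eta^\top P\xi_++\eta^\top P\eta\\
&\phantom{:}=\big[\xi^\top P\xi+s(w,z)-\xi_+^\top P\xi_+\big]+(\eta+\xi_+)^\top P(\eta+\xi_+).
\end{aligned}
$$

The map $x\mapsto(\xi,w,\eta+\xi_+)$ is a linear bijection. So the second line shows that (3) holds at $\theta$ exactly when $q_\theta$ is positive definite. By (11), the first line gives

$$
q_\theta(x)=q_{\check\theta}(x)+2g^\top(\theta-\check\theta)f, \tag{15}
$$

where

$$
g:=\begin{pmatrix}X_{s1}&0\end{pmatrix}P\eta,\qquad f:=\operatorname{col}(\chi_s,\ D_cC\chi_s+C_cx_c,\ w)
$$

are linear in $x$ and independent of $\theta$. By Lemma III.3, (3) holds on all of $\Sigma$ exactly when $q_{\check\theta}(x)>2|g|_\Psi|f|_{\Omega^{-1}}$ for all $x\ne0$. By Lemma II.1, this happens exactly when the form

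$$
r_\alpha(x):=q_{\check\theta}(x)-\alpha|g|_\Psi^2-\alpha^{-1}|f|_{\Omega^{-1}}^2 \tag{16}
$$

is positive definite for some $\alpha>0$.

*Step 2.* Let $\alpha>0$. Suppose that $P$ and the controller are tied to the synthesis variables by

$$
P\mathcal Y=\mathcal X,\qquad
\mathcal Y:=\begin{pmatrix}I&\bar Y\\0&V^\top\end{pmatrix},\quad
\mathcal X:=\begin{pmatrix}\bar X&I\\ \bar U^\top&0\end{pmatrix}, \tag{17}
$$

$$
\begin{gathered}
\tilde B_c=\bar X\check BD_c+\bar UB_c,\qquad \tilde C_c=D_cC\bar Y+C_cV^\top,\\
\tilde A_c=\bar X(\check A\bar Y+\check B\tilde C_c)+\bar U(B_cC\bar Y+A_cV^\top),
\end{gathered} \tag{18}
$$

for some $\bar U$ and some invertible $V$. The matrix $\mathcal Y^\top P\mathcal Y=\mathcal Y^\top\mathcal X$ is symmetric, with first block row $(\bar X\ \ I)$ and last diagonal block $\bar Y$. So it equals $\mathbf P$. Also $\tilde C\mathcal Y=\mathbf C$, and at $\theta=\check\theta$

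$$
\mathcal Y^\top P\begin{pmatrix}\tilde A\mathcal Y&\tilde B\end{pmatrix}
=\begin{pmatrix}\bar X&\bar U\\I&0\end{pmatrix}
\begin{pmatrix}\check A+\check BD_cC&\check A\bar Y+\check B\tilde C_c&\check B_1\\B_cC&B_cC\bar Y+A_cV^\top&0\end{pmatrix}=\mathbf A.
$$

Make the invertible substitution $\xi=\mathcal Ya$, $\eta=\mathcal Yb$, and write $v:=\operatorname{col}(a,w)$. Then $f=\mathbf Fv$, $g=\mathbf Gb$, and

$$
r_\alpha=v^\top\mathbf Mv+2b^\top\mathbf Av+b^\top\mathbf Pb
-|(\mathbf C\ \ D_1)v|_R^2-\alpha^{-1}|\mathbf Fv|_{\Omega^{-1}}^2-\alpha|\mathbf Gb|_\Psi^2 .
$$

This is the quadratic form of the Schur complement of $\Pi$ with respect to its lower right part $\operatorname{diag}(\tilde R^{-1},\alpha\Omega,\alpha\Lambda^{-1})\succ0$. Hence $r_\alpha$ is positive definite exactly when $\Pi\succ0$.

*Step 3.* Assume *i)*. Then $P\succ0$, and by Step 1 the form $r_\alpha$ is positive definite for some $\alpha>0$. Both properties survive small symmetric perturbations of $P$. Adding a suitable small $\varepsilon I$ to both off-diagonal blocks of $P^{-1}$, we may therefore assume that these blocks are invertible.

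Let $(\bar X\ \ \bar U)$ and $(\bar Y\ \ V)$ be the first block rows of $P$ and $P^{-1}$. Then (17) holds. Define $\tilde A_c,\tilde B_c,\tilde C_c$ by (18). Step 2 gives $\Pi\succ0$.

*Step 4.* Assume *ii)*. The diagonal blocks of $\Pi$ give $\alpha>0$ and $\mathbf P\succ0$. So $I-\bar X\bar Y=-\bar X(\bar Y-\bar X^{-1})$ is invertible, and therefore so are $\bar U$ and $V$.

The relation $\bar UV^\top=I-\bar X\bar Y$ says that $\mathcal Y^\top\mathcal X=\mathbf P$. Thus the symmetric matrix $P:=\mathcal Y^{-\top}\mathbf P\mathcal Y^{-1}$ satisfies (17). The formulas (14) are (18) solved for the controller. By Step 2 the form $r_\alpha$ is positive definite, and Step 1 gives *i)*. ∎

**Theorem IV.2** ([1, Thm. IV.2]). *Let Assumption III.1 hold, and form $\Pi$ with $Q=-I$, $S=0$, $R=0$ and empty $\tilde R$. The following are equivalent:*

*i) There are a controller (12) and symmetric matrices $\Gamma,Z$ such that (4) holds for every $\theta\in\Sigma$.*

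*ii) $\operatorname{tr}Z<\mu^2$, $\Pi\succ0$ and $\Delta\succ0$ for some symmetric $Z$ and some synthesis variables.*

*A controller is recovered from ii) as in Theorem IV.1.*

The choice $S=0$ is implicit in [1].

*Proof.* The last inequality in (4) says that $\Gamma=P^{-1}$ for some $P\succ0$ and that

$$
Z\succ D_1D_1^\top+\tilde CP^{-1}\tilde C^\top. \tag{19}
$$

The middle inequality then reads $\tilde AP^{-1}\tilde A^\top+\tilde B\tilde B^\top\prec P^{-1}$, that is, $\|P^{1/2}(\tilde AP^{-1/2}\ \ \tilde B)\|<1$. This norm bound is also (3) for $s(w,z)=|w|^2$. So *i)* is statement *i)* of Theorem IV.1 with the additional constraints $\operatorname{tr}Z<\mu^2$ and (19).

These constraints do not involve $\theta$, and they survive the perturbation in Step 3. Under (17) and (18) we have $\tilde CP^{-1}\tilde C^\top=\mathbf C\mathbf P^{-1}\mathbf C^\top$, so (19) is equivalent to $\Delta\succ0$ by the Schur complement rule. Steps 3 and 4 now give the two implications. ∎

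**Remark IV.3.** For exact data, where $\Phi=\operatorname{diag}(0,\Phi_{22})$, identity (10) at $\delta=0$ gives $\Psi\preceq0$, hence $\Psi=0$. The last block row and column of $\Pi$ may then be omitted, and $\Pi$ is affine in all synthesis variables, including $\alpha$. This case needs no separate proof, because Lemma II.1 allows $M_1=0$.

**Remark IV.4.** The proof of Theorem IV.1 in [1] uses the matrix S-lemma, two matrices $L,K$ that isolate the unknown rows, four congruences built from eight transformation matrices, and a lemma on controller realizations. Here (15) handles the unknown rows where they stand, and a single substitution remains. Compared with the route of [8], the rank-one minimizer in Lemma III.3 replaces the parametrization of the whole ellipsoid. The existence of the scalar multiplier is settled entirely by the paragraph following (5).

## V. EXAMPLE

Step 1 can be followed by hand for the scalar system $\xi_+=\theta\xi$, with no inputs and with $|\theta-\check\theta|\le\rho$ for some $\rho>0$. Take $P=\Omega=1$ and $\Psi=\rho^2$, so that $f=\xi$ and $g=\eta$. Then

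$$
r_\alpha=(1-\alpha^{-1})\xi^2+2\check\theta\xi\eta+(1-\alpha\rho^2)\eta^2.
$$

At $\alpha=1/\rho$ this form is positive definite exactly when $|\check\theta|+\rho<1$, which is the condition for every system in the interval to be stable.

## VI. CONCLUSIONS

Both synthesis theorems of [1] have been proved, under the assumptions made there, from two short lemmas and one change of coordinates. The proof also explains the shape of $\Pi$. The blocks containing $\alpha$ encode the two terms of an arithmetic-geometric mean bound on the effect of the worst plant consistent with the data.

## APPENDIX

### A. Agreement with the matrices of [1]

The matrix $H$ in (8) is that of [1], where $H_0=(H_{12}\ \ H_{13}\ \ H_{14})$ and $-\Omega=(H_{ij})_{i,j=2}^4$. Thus $\check\theta$ is the triple in [1, (46)], and $\check A,\check B,\check B_1$ agree with the matrices of the same names there. Also $\Psi=(I\ \ \check\theta)H(I\ \ \check\theta)^\top$ is the matrix factorized in [1, (45)].

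Two further objects occur in [1, (CS)], and both simplify.

1. The blocks defined in [1, (47)] vanish:
$$\operatorname{col}(\bar H_{12}^\top,\bar H_{13}^\top,\bar H_{14}^\top)=H_0^\top-\Omega\check\theta^\top=0.$$

2. When the first $p$ rows of $X$ are independent, $X_{s1}$ has full row rank. Then [1] uses the invertible matrix $L=\operatorname{col}\big(L_1,(X_{s1}X_{s1}^\top)^{-1}X_{s1}\big)$, where the columns of $L_1^\top$ form a basis of $\ker X_{s1}$. Since $LX_{s1}^\top=\operatorname{col}(0,I_p)$,
$$\begin{pmatrix}0&\alpha\Xi^\top\end{pmatrix}L^{-\top}=\alpha\Xi^\top X_{s1}.$$

Insert these identities, and list the ten block rows and columns of $\Pi$ in [1] in the order $(1,2,3),(6,5),(4),(7,8,9),(10)$. The result is our $\Pi$. The matrix $\Delta$ needs no reordering.

### B. Other nominal plants

The remark after [1, Thm. IV.2] also considers replacing $\check\theta$ by another element $\theta_0=\check\theta+\delta$ of $\Sigma$. In that case $\Xi\Lambda\Xi^\top=\Psi-\delta\Omega\delta^\top$, and the column in item 1 equals $-\Omega\delta^\top$. So the zero block to the right of $\mathbf F$ in (CS) becomes $\alpha\Omega\delta^\top\mathbf G$. Step 2, carried out at $\theta_0$, identifies the Schur complement with the form

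$$
q_{\theta_0}-\alpha^{-1}|f+\alpha\Omega\delta^\top g|_{\Omega^{-1}}^2-\alpha g^\top(\Psi-\delta\Omega\delta^\top)g.
$$

By (15), all terms containing $\delta$ cancel, and this form is again $r_\alpha$. Both proofs therefore cover this variant too.
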